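# Robustness from the Learning Curve: A Sharp Law for Spectral Decoupling in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Decoupling (SD), a quadratic penalty on the logits, has been observed to enlarge a network's margin in input space. We prove a law that governs this effect for wide ReLU networks in the neural tangent kernel regime, with binary labels and normalized inputs. The data are an arbitrary signal of norm at most $\sqrt d$ plus Gaussian noise of fixed variance per coordinate, and the sample size $n$ is at most $e^{c\sqrt d}$.

Suppose the squared test error of the rescaled logits decays like $n^{-a}$, with $0<a\le1$. Then, up to logarithms, the error under worst-case $\ell_2$ perturbations of size $d^{\theta/2}$ is $O(n^{\theta-a})$ for $0\le\theta\le 1$. The resulting radius $d^{a/2}$ has the best possible exponent, and no adversarial training is used. On separated mixtures of polynomially many Gaussians with centers of norm $\sqrt d$, polynomially many samples give radius $d^{1/2-\gamma}$ for any fixed $\gamma>0$. These guarantees extend to two-layer networks of polynomial width. By contrast, on one such mixture the linearized network trained with cross-entropy is broken at radius $O(d^{\gamma})$, for every training time and weight decay, and with up to $e^{cd^{2\gamma}}$ samples.

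## 1 Introduction

In 1801, Giuseppe Piazzi followed Ceres for about six weeks before losing it in the glare of the Sun. From that short arc, Gauss computed where it would reappear many months later. This was possible because an orbit is rigid and because Piazzi had recorded precise positions. Knowing only that Ceres stayed on one side of some line would not have sufficed.

We show that a similar distinction separates two ways of training a classifier. Cross-entropy asks that each logit be large and on the correct side of zero. Once an easy feature achieves this, little gradient is left for other features. Pezeshki et al. [1] studied this as *Gradient Starvation* (GS), and proposed *Spectral Decoupling* (SD), which penalizes the squared logits. In their experiments, SD moved the decision boundary away from the data and improved adversarial robustness. They also conjectured that the robustness of squared-error training comes from an absence of starvation.

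Their theory concerns the training logits and does not control the margin in input space. Later work proved that cross-entropy is fragile on clustered data [2], and obtained robustness there by changing the labels [3] or the activation [4]. It remained unclear how a penalty that never sees a perturbed input could protect against worst-case perturbations in high dimension.

Our answer is that SD prescribes the *value* of the logit, and a wide network is rigid enough for accurate values to persist far from the data. Under the assumptions of Section 3, our contributions are:

- We prove an inequality that bounds the adversarial squared error of any kernel predictor by its unperturbed squared error and its norm (Thm. 2).
- We deduce that, under SD, a learning curve $n^{-a}$ gives robustness at radius nearly $d^{a/2}$, for any distribution of the signal (Thm. 3). The exponent is sharp (Prop. 1).
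- When the label is determined by $k$ separated prototypes of equal norm, $d^\ell$ samples give radius $\sqrt d\,k^{-O(1/\ell)}$ up to logarithms, even with shortcuts in the orthogonal directions (Thm. 4). The rate $1/\ell$ is sharp (Prop. 2).
- On orthogonal clusters, the linearized network trained with cross-entropy stays at radius $O(\sqrt{d/k})$ for sample sizes up to exponential in $d/k$ (Thm. 1).

We begin with an example, then state the general results and their applications, and end with related work. All proofs are in Appendix A.

## 2 Two margins: A simple example

Let $k\le d$ be even. Draw $j$ uniformly from $\{1,\dots,k\}$ and set
$$x=\sqrt d\,e_j+\sigma g,\qquad g\sim\mathcal N(0,I_d),\qquad y=y^{(j)},\tag{1}$$
where half of the labels $y^{(j)}$ are $+1$ and half are $-1$. This is the orthogonal case of the model in [2].

The centers are $\sqrt{2d}$ apart, so a margin of order $\sqrt d$ is available. There is also a shortcut. The unit vector $\bar e=k^{-1/2}\sum_j y^{(j)}e_j$ separates the centers linearly, with the much smaller margin $\sqrt{d/k}$.

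### 2.1 Consequences of the choice of loss

**Cross-entropy keeps the shortcut.** Every example pushes the linear part of the network further along $\bar e$. An example with a large margin stops pushing, but it never pushes back.

**SD detects the shortcut.** A logit of unit size that relies on $\bar e$ fluctuates by about $\sigma\sqrt{k/d}$ within a cluster. For $k\ll d$ this almost never changes its sign. It does contribute squared error, and with enough samples SD removes it.

**More data remove higher-order shortcuts.** A network can also depend on $\bar e$ through a polynomial that is nearly flat on the clusters. Such a dependence causes smaller fluctuations and takes more samples to detect. This suggests that the margin should grow with the sample size.

## 3 Theoretical Results

We make three assumptions: (1) the network is in the neural tangent kernel (NTK) regime [8] and normalizes its input, (2) the labels are binary, and (3) the inputs contain Gaussian noise of fixed variance per coordinate. The NTK regime and binary labels are also the setting of [1].

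### 3.1 Problem Setup and Definitions

Fix $\sigma\in(0,1]$. Let $(\mu,y)$ have **any** distribution with $\|\mu\|\le\sqrt d$ and $y\in\{\pm1\}$. Training and test inputs are
$$x=\mu+\sigma g,\qquad g\sim\mathcal N(0,I_d)\ \text{ independent of }(\mu,y).\tag{2}$$
The training set consists of $n$ independent pairs $(x_i,y_i)$.

Write $u=u(x)=x/\|x\|$. The kernel is
$$K(x,x')=\kappa(u\cdot u'),\qquad \kappa(t)=\sum_{p\ge0}b_pt^p,\qquad \sum_pb_p=1,\qquad b_p\ge \frac{c_0}{(p+1)^2},\tag{3}$$
for some $c_0>0$. The normalized NTK of a fully connected ReLU network of any fixed depth, with a first-layer bias, has this form (App. A.1).

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Its elements are the functions $f(x)=\sum_p\langle T_p,u^{\otimes p}\rangle$ with symmetric tensors $T_p$. The norm $\|f\|^2$ is the minimum of $\sum_p\|T_p\|^2/b_p$ over such representations, where tensor norms are Frobenius norms. In particular, $|f(x)|\le\|f\|$.

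**Definition 1 (Errors).** The logit error, adversarial logit error and adversarial classification error are
$$L(f)=\mathbb E\,(f(x)-y)^2,\qquad L_R(f)=\mathbb E\sup_{\|v\|\le R}(f(x+v)-y)^2,$$
$$\mathrm{Err}_R(f)=\mathbb P\big(yf(x+v)\le0\text{ for some }\|v\|\le R\big).$$

Note that $\mathrm{Err}_R(f)\le L_R(f)$.

Positive constants $c,C$ depend only on $\sigma$ and $\kappa$ unless stated otherwise, and may change between occurrences. We assume $d\ge C$ throughout. We call $n$ *admissible* if $2\le n\le e^{c\sqrt d}$.

### 3.2 Training Dynamics

SD minimizes $\sum_i\psi(y_if(x_i))$, where $\psi(z)=\log(1+e^{-z})+\frac\lambda2z^2$. Starting from $f=0$, gradient flow on the linearized network is
$$\dot f=\sum_i\alpha_iy_iK(\cdot,x_i),\qquad \alpha_i=-\psi'(y_if(x_i)).\tag{4}$$

For cross-entropy ($\lambda=0$), every $\alpha_i$ is positive. The network therefore stays in the cone
$$\mathcal C=\Big\{b+\sum_i\beta_iy_iK(\cdot,x_i):\ b\in\mathbb R,\ \beta_i\ge0\Big\}.$$
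This remains true with weight decay, minibatches, nonnegative example weights, or any other nonincreasing loss.

For $\lambda>0$, the loss $\psi$ is strongly convex and has a minimizer $z_\lambda>0$. The Gram matrix $\mathbf K$ is almost surely positive definite (App. A.5), so the training logits converge to $z_\lambda\mathbf y$. Hence $f$ converges to $z_\lambda\hat f_n$, where
$$\hat f_n=\sum_i(\mathbf K^{-1}\mathbf y)_i\,K(\cdot,x_i).\tag{5}$$
We call $\hat f_n$ the *SD predictor*. Its decisions do not depend on $\lambda$, and they coincide with those of squared-error training.

**Definition 2 (Learning curve and fitting cost).** With $\hat f_0=0$, set
$$\mathcal L(m)=\mathbb E\,L(\hat f_m),\qquad A_n=\inf_{F\in\mathcal H}\big(\|F\|^2+nL(F)\big).$$

Neither quantity involves an adversary. Since $L(F)\ge(1-\|F\|)_+^2$, we have $A_n\ge1/2$.

### 3.3 Gradient Starvation Regime

The signs of the coefficients alone force fragility in the example of Section 2.

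**Theorem 1 (Cross-entropy keeps the shortcut).** *Consider the data in Eq. 1, with $C\le k\le cd/\log(nd)$. With probability at least $1-1/d$ over the training set, every $f\in\mathcal C$ satisfies*
$$\mathrm{Err}_{C\sqrt{d/k}}(f)\ge0.45 .$$

### 3.4 Spectral Decoupling

Our main tool is an inequality that does not refer to any training procedure. For $\theta\in[0,1]$, put
$$R_\theta=\frac{c\,d^{\theta/2}}{\log n}.$$
Up to the logarithm, these radii range from the noise in one coordinate to the size of the whole input.

**Theorem 2 (Accurate logits are stable).** *For every distribution of the form in Eq. 2, every admissible $n$, every $\theta\in[0,1]$ and every $f\in\mathcal H$,*
$$L_{R_\theta}(f)\le C\Big(L(f)+\frac{B^2}{n}\Big)^{1-\theta}B^{2\theta},\qquad B=1+\|f\|.$$

In this statement $n$ is a free parameter. The proof replaces $f$ by a polynomial and extends it to complex inputs. Gaussian noise makes the error small on a complex ball of radius about $1$. The norm bounds it on a complex ball of radius about $\sqrt d$. Hadamard's three-circles theorem interpolates between the two.

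SD controls both factors on the right-hand side, which gives our main result.

**Theorem 3 (Robustness from the learning curve).** *For every distribution of the form in Eq. 2, every admissible $n$ and every $\theta\in[0,1]$,*
$$\mathbb E\,L_{R_\theta}(\hat f_n)\le C\log^2 n\;\frac{A_n}{n^{1-\theta}}.\tag{6}$$
*Moreover, suppose $\mathcal L(m)\le M(m+1)^{-a}$ for $0\le m\le n$, where $0<a\le1$. Then*
$$\mathbb E\,\mathrm{Err}_{R_\theta}(\hat f_n)\le\mathbb E\,L_{R_\theta}(\hat f_n)\le CM\log^2n\;\,n^{\theta-a}.\tag{7}$$

The prefactor $M$ may depend on $d$. If it is polynomial in $d$, then for each fixed $\theta<a$, polynomially many samples give vanishing adversarial error at radius $d^{\theta/2}$. The threshold $\theta=a$ cannot be raised.

**Proposition 1 (The exponent is sharp).** *Fix $a\in(0,1)$ and an integer $\ell\ge1$. Let $n=d^\ell$ and $d\to\infty$. There are distributions of the form in Eq. 2 with $A_n=O(n^{1-a})$ and $\mathcal L(m)=O\big((m+1)^{-a}\log^5d\big)$ for all $m\le n$, such that*
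$$\mathbb E\,\mathrm{Err}_{d^{a/2}}(\hat f_n)\to1.$$

## 4 Applications

### 4.1 Prototypes with shortcuts

We now bound $A_n$ for a broad family of tasks. Fix $\delta\in(0,1]$. Let $\pi_1,\dots,\pi_k\in\mathbb R^d$ have equal norms and pairwise distances at least $\delta\sqrt d$. Suppose that
$$\mu=\pi_j+\xi,\qquad y=y^{(j)},\qquad \xi\perp\mathrm{span}(\pi_1,\dots,\pi_k),\qquad\|\mu\|=\sqrt d.\tag{8}$$
The labels $y^{(j)}$ and the joint law of $(j,\xi)$ are otherwise arbitrary. In particular, $\xi$ may take infinitely many values and may contain a fragile feature that predicts the label. Taking $\xi=0$ gives all separated Gaussian mixtures with centers of norm $\sqrt d$.

**Theorem 4 (SD approaches the full margin).** *Assume Eq. 8. Let $n=d^\ell$ with $\ell\ge1$ and $kn\le e^{c\sqrt d}$. Then $A_n\le(ke^\ell)^C$. If $\varepsilon\in(0,1)$ and $n\ge(k/\varepsilon)^C$, then*
$$\mathbb E\,L_R(\hat f_n)\le\varepsilon\qquad\text{for}\qquad R=\frac{c\sqrt d}{\log^2n}\Big(\frac\varepsilon k\Big)^{C/\ell}.$$
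*The constants depend only on $\sigma$, $\kappa$ and $\delta$.*

At $\ell\ge\log(k/\varepsilon)$, this radius is within a factor $O(\log^2 n)$ of the largest possible distance between two signals. The gradual approach to that radius is a property of SD itself.

**Proposition 2 (The rate $1/\ell$ is sharp).** *Fix an integer $\ell\ge1$. Let $n=d^\ell$ and $d\to\infty$, and let $k$ be even with $\log^7d\le k<d$. There are distributions satisfying Eq. 8, with $\delta=1$ and $\xi=0$, for which $\mathbb E\,\mathrm{Err}_R(\hat f_n)\to1$ at $R=2\sqrt d\,k^{-1/(12\ell)}$.*

Combining Thm. 1 with Thm. 4 at $\varepsilon=1/d$ separates the two losses on the same data and the same architecture.

**Corollary 1.** *Fix $\gamma\in(0,1/4)$. Consider Eq. 1 with $k=2\lceil d^{1-2\gamma}\rceil$ and $d$ sufficiently large.*

1. *For every fixed $\ell\ge C/\gamma$, the SD predictor with $n=d^\ell$ has expected adversarial error at most $1/d$ at radius $d^{1/2-\gamma}$.*
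2. *For every $n\le e^{cd^{2\gamma}}$, with probability at least $1-1/d$, every linearized cross-entropy predictor in $\mathcal C$ has adversarial error at least $0.45$ at radius $Cd^{\gamma}$.*

### 4.2 Networks of finite width

The SD loss has a finite minimizer, so a wide network stays close to its linearization for all time. Consider
$$N(x)=W^{-1/2}\sum_{j=1}^Wa_j\,\mathrm{ReLU}(w_j\cdot\bar u),\qquad \bar u=(u,1)/\sqrt2.\tag{9}$$
Initialize the neurons in independent pairs $(w,+1)$ and $(w,-1)$, with $w\sim\mathcal N(0,I_{d+1})$. Train both layers by gradient flow on the SD loss, allowing any derivative in $[0,1]$ at the kink. Let $K$ be the NTK of this architecture.

**Proposition 3 (Polynomial width suffices).** *Let $n$ be admissible, $0<\lambda\le1$ and $W\ge(nd/\lambda)^C$. With probability at least $1-1/n$, the network converges to a function $N_\infty$ such that $\mathrm{Err}_R(N_\infty)\le4L_R(\hat f_n)$ for every $R$.*

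Thus the classification guarantees of Thms. 3 and 4 hold for the trained network, with different constants.

## 5 Related Work and Discussion

**On logit penalties.** Pezeshki et al. [1] showed that SD decouples the dual dynamics. Puli et al. [6] interpreted it as a preference for uniform margins, and proved that this avoids a shortcut in a linear task. Beck et al. [7] showed that logit penalties cluster the logits of linear models and recover Fisher's discriminant on Gaussian data. We share the view that SD equalizes logits, and we determine what this implies for the worst-case margin of a nonlinear predictor. In sufficiently overparameterized linear models, interpolation and maximum margin give the same classifier [11]. Corollary 1 shows how far apart they can be when $n$ is a larger power of $d$.

**On robustness in clustered data.** Frei et al. [2] proved that the long-time limit of two-layer ReLU networks trained with cross-entropy is fragile on nearly orthogonal clusters. Thm. 1 is a kernel counterpart of their result that covers the entire cone $\mathcal C$. The model, the shortcut direction and the use of nonnegative dual coefficients come from their work. Li et al. [3] obtain robustness using cluster-level labels, and Min and Vidal [4] using polynomial ReLU activations, both for orthogonal or nearly orthogonal clusters. Thm. 4 uses binary labels and ordinary ReLUs, and needs no orthogonality between prototypes. It pays for this with a larger sample.

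**On squared error and robustness.** The closest positive result is that of Hu et al. [5]. For separated classes in the NTK regime, they bound the margin of squared-error training below by a positive constant, without quantifying its dependence on the dimension. Our results give the joint dependence on $d$ and $n$, with matching examples. Interpolating noisy responses can damage robustness [12, 13]. This is consistent with Thm. 3, because label noise prevents the learning curve from tending to zero.

**On noise and analytic continuation.** Bishop [9] showed that, to leading order, input noise under squared error acts as a gradient penalty. Thm. 2 uses the corresponding control on derivatives of all orders. Randomized smoothing [10] certifies a radius of order $\sigma\sqrt{\log(1/\varepsilon)}$ from a classification error $\varepsilon$ under noise. In our setting, a polynomially small *logit* error can certify a polynomially large radius.

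The ingredients have classical sources. These are stable extrapolation of analytic functions [14], Gaussian Bernstein–Markov inequalities [15], hypercontractivity [16], the ridge induced by the high-degree part of a kernel [17, 18], and lazy training [19, 20].

**On the scope of the results.** The noise must be present at both training and test time, and the constants deteriorate as $\sigma\to0$. We do not treat feature learning, and Thm. 1 concerns the linearized model only. Starvation enters through the one-sided gradients in Eq. 4, and we do not use the derivative criterion by which [1] defines it. We also do not claim that SD is more robust than cross-entropy on every distribution.

## 6 Conclusion

For wide networks on Gaussian-smoothed data, SD turns accuracy of the logits into margin in input space. A learning curve $n^{-a}$ yields a radius of nearly $d^{a/2}$, and this exponent is sharp. On orthogonal clusters, SD approaches the full margin with polynomially many samples, while the linearized cross-entropy network remains at the margin of the shortcut.

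## A Proofs of the Theorems and Propositions

### A.1 Eq. 3: ReLU Kernels

Put $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$ and $\kappa_1(s)=\frac1\pi+\int_0^s\kappa_0$. Both have nonnegative Taylor coefficients. The NTK of Eq. 9 is
$$\kappa(t)=\tfrac12\big(s\kappa_0(s)+\kappa_1(s)\big),\qquad s=\tfrac{1+t}2 .$$
For $p\ge1$, the coefficient of $s^{2p}$ in $s\arcsin s$ is at least $cp^{-3/2}$. The coefficient of $t^p$ in $s^{2p}$ is $\binom{2p}p4^{-p}\ge cp^{-1/2}$. Hence $b_p\ge cp^{-2}$. Also $b_0>0$ and $\kappa(1)=1$.

Adding a layer maps the unnormalized NTK $\Theta$ and the covariance $\Sigma$ to $\Theta\,\kappa_0(\Sigma)+\kappa_1(\Sigma)$ and $\kappa_1(\Sigma)$. All coefficients stay nonnegative, and each coefficient of the new NTK is at least half of the old one. So Eq. 3 holds at every fixed depth after normalization.

### A.2 Two Preliminary Lemmas

Given $\mu$, write
$$r=(\|\mu\|^2+\sigma^2d)^{1/2},\qquad \nu=\mu/r,\qquad h=u-\nu,\qquad \tau=(1+\sigma^2)^{-1/2}\in[2^{-1/2},1).$$
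Then $\|\nu\|\le\tau$, with equality when $\|\mu\|=\sqrt d$.

**Lemma 1.** *Let $x,x'$ be independent inputs with fixed signals, and let $e$ be a unit vector. Each of*
$$\|x\|/r-1,\qquad e\cdot h,\qquad h\cdot h',\qquad u\cdot u'-\nu\cdot\nu'$$
*exceeds $t>0$ in absolute value with probability at most $Ce^{-cdt^2}$. In particular, $\mathbb P(|u\cdot u'|>t_0)\le Ce^{-cd}$ for $t_0=(1+\tau^2)/2<1$.*

*Proof.* The norm $\|x\|$ is $\sigma$-Lipschitz in $g$, has second moment $r^2$, and has variance at most $\sigma^2$. Since $r\ge\sigma\sqrt d$, Gaussian concentration gives the first bound. The second follows from $h=\sigma g/r+u(1-\|x\|/r)$. For the last two, condition on one input, and use $\|h'\|\le2$ and $u\cdot u'-\nu\cdot\nu'=h\cdot u'+\nu\cdot h'$. ∎

**Lemma 2.** *Let $\phi,\phi'$ be independent copies of a bounded random vector in a Hilbert space. For every fixed $w$,*
$$\mathbb E\langle w,\phi\rangle^2\le\|w\|^2\big(\mathbb E\langle\phi,\phi'\rangle^2\big)^{1/2}.$$

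*Proof.* The operator norm of $\mathbb E\,\phi\otimes\phi$ is at most its Hilbert–Schmidt norm. ∎

### A.3 Thm. 1: Cross-Entropy Keeps the Shortcut

Let $j(i)$ be the cluster of $x_i$, and put $\eta=1/(5\sqrt k)$. By Lemma 1, the following hold except with probability $C(n^2+nk)e^{-cd/k}\le1/d$:

- $|u_i\cdot u_l|\le\eta$ whenever $j(i)\ne j(l)$;
- $|e\cdot(u_i-\tau e_{j(i)})|\le\eta$ for all $i$ and all $e\in\{e_1,\dots,e_k,\bar e\}$.

Fix such a training set and any $f\in\mathcal C$. A constant predictor has error at least $1/2$, so we may rescale to $\sum_i\beta_i=1$. Put
$$T=\sum_i\beta_iy_iu_i,\qquad t=\|T\|\le1,\qquad B_j=\sum_{j(i)=j}\beta_i.$$

**The linear part is large.** Since $\beta_i\ge0$,
$$t\ge T\cdot\bar e\ge\tau/\sqrt k-\eta\ge1/(2\sqrt k).$$
Thus $\eta\le0.4t$. Similarly, $t\ge y^{(j)}T\cdot e_j\ge\tau B_j-\eta$, which gives $B_j\le2t$. With $e=T/t$,
$$\sum_i\beta_i(e\cdot u_i)^2\le\Big\|\sum_i\beta_iu_iu_i^\top\Big\|_F\le\Big(\sum_jB_j^2+\eta^2\Big)^{1/2}\le\sqrt{3t}\le3tk^{1/4}.\tag{10}$$

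**Typical test points.** For every unit vector $w$, Lemma 1 gives $\mathbb E(w\cdot u)^2\le2/k+C/d\le C/k$. By Markov's inequality and Lemma 1, there is a constant $C_1$ such that, with probability at least $0.95$,
$$|e\cdot u|\le\frac{C_1}{\sqrt k},\qquad\sum_i\beta_i(u\cdot u_i)^2\le\frac{C_1^2}k,\qquad\|x\|\le2\sqrt d.\tag{11}$$

**The attack.** At least one of the two labels $y$ satisfies $y\,(b+b_0\sum_i\beta_iy_i)\le0$. Take a test point that has this label and satisfies Eq. 11. Such points have probability at least $0.45$.

Set $\tilde x=x-ys\|x\|e$, where $s=C_2/\sqrt k\le1/2$ and $C_2>C_1$. Its direction is $\tilde u=(u-yse)/Z$, with $Z\in[1/2,3/2]$. We have $|\kappa(z)-b_0-b_1z|\le z^2$ on $[-1,1]$. Together with Eqs. 10 and 11, this gives
$$yf(\tilde x)\le b_1\,yT\cdot\tilde u+\sum_i\beta_i(\tilde u\cdot u_i)^2\le\frac t{\sqrt k}\Big[-\tfrac23b_1(C_2-C_1)+16C_1^2+24C_2^2k^{-1/4}\Big].$$
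Choose $C_2$ large, and then require $k$ to exceed a sufficiently large constant. The bracket is then negative, and $\|\tilde x-x\|\le2C_2\sqrt{d/k}$. ∎

### A.4 Thm. 2: Accurate Logits Are Stable

**Lemma 3.** *Let $H$ be a real polynomial of degree at most $Q\ge1$, and let $x\sim\mathcal N(\mu,\sigma^2I)$. Then*
$$\mathbb E\sup_{v\in\mathbb C^d,\ \|v\|\le\sigma/\sqrt Q}|H(x+v)|^2\le e^2\,\mathbb EH(x)^2.$$

*Proof.* Rescale to $\sigma=1$, and let $H=\sum_{j\le Q}H_j$ be the Hermite decomposition. Then $\mathbb E\|\nabla^pH\|^2=\sum_jp!\binom jp\mathbb EH_j^2$. By Taylor's formula and Cauchy–Schwarz,
$$\sup_v|H(x+v)|^2\le\Big(\sum_p\frac{Q^{-p/2}}{p!}\|\nabla^pH(x)\|\Big)^2\le e\sum_p\frac{Q^{-p}}{p!}\|\nabla^pH(x)\|^2.$$
The expectation of the last sum is $\sum_j(1+1/Q)^j\,\mathbb EH_j^2\le e\,\mathbb EH^2$. ∎

It suffices to prove that, for a fixed $\mu$ and $\|f\|\le1$,
$$\mathbb E\sup_{\|v\|\le R_\theta}f(x+v)^2\le C\big(\mathbb Ef(x)^2+1/n\big)^{1-\theta}.\tag{12}$$
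Indeed, constants belong to $\mathcal H$, so we can apply Eq. 12 to $(f-y)/(CB)$ conditionally on $(\mu,y)$. Jensen's inequality then gives the theorem.

Let $q=\lceil C_1\log n\rceil$ with $C_1$ large, and put
$$\rho_0=\frac\sigma{10q},\qquad\rho_1=\rho_0\sqrt d\le\frac r{10q},\qquad G=\big\{x:\ \big|\|x\|/r-1\big|\le0.1\big\}.$$
By Lemma 1, $\mathbb P(G^c)\le Ce^{-cd}$. We choose the constant in $R_\theta$ so that $R_\theta\le\rho_0d^{\theta/2}$.

**Step 1: high degrees are negligible, even under attack.** Take a norm-minimizing representation of $f$. Write $f(x)=P(u)+f_>(x)$, where $P(u)=\sum_{p\le q}\langle T_p,u^{\otimes p}\rangle$.

Let $v(x)$ be any measurable real perturbation of norm at most $\rho_1$, and let $\tilde u=u(x+v(x))$. On $G$ we have $\|\tilde u-u\|\le2\rho_1/\|x\|\le1/(4q)$. By Lemma 1, two independent copies satisfy $|\tilde u\cdot\tilde u'|\le t_1:=(1+t_0)/2$, except with probability $Ce^{-cd}$.

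Apply Lemma 2 to $\phi=(\sqrt{b_p}\,\tilde u^{\otimes p})_{p>q}$, for which $|\langle\phi,\phi'\rangle|\le|\tilde u\cdot\tilde u'|^q$. Since $v(\cdot)$ was arbitrary,
$$\mathbb E\sup_{\|v\|\le\rho_1}f_>(x+v)^2\le\big(t_1^{2q}+Ce^{-cd}\big)^{1/2}\le C/n.\tag{13}$$

**Step 2: replacing the normalization by a polynomial.** Let $\omega$ be the degree-$q$ Taylor polynomial of $s^{-1/2}$ at $s=1$. The Taylor coefficients have modulus at most $1$, so $|\omega(s)-s^{-1/2}|\le2^{-q}$ for complex $s$ with $|s-1|\le1/2$. Using the bilinear product $z\cdot z$ on $\mathbb C^d$, define
$$\zeta(z)=\frac zr\,\omega\Big(\frac{z\cdot z}{r^2}\Big),\qquad H(z)=P(\zeta(z)).$$
Then $H$ is a real polynomial of degree at most $Q=3q^2$.

Let $x\in G$ and $z\in\mathbb C^d$ with $\|z-x\|\le\rho_1$. Then $|z\cdot z/r^2-1|\le1/2$, and hence $\|\zeta(z)-z/\sqrt{z\cdot z}\|\le2^{1-q}$. With $\epsilon=1/(9q)$, we also have
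$$\|z\|\le(1+\epsilon)\|x\|,\qquad |z\cdot z|\ge(1-2\epsilon-\epsilon^2)\|x\|^2.$$
It follows that $\|\zeta(z)\|\le1+C/q$.

By Cauchy–Schwarz, $\sum_p\|T_p\|\le\|f\|\le1$. On the complex ball of radius $1+C/q$, the polynomial $P$ is therefore bounded by $C$ and is $Cq$-Lipschitz. For $x$ and $z$ as above, we conclude that
$$|H(z)|\le C,\qquad\text{and}\qquad|H(z)-P(u(z))|\le Cq2^{-q}\le C/n\ \text{ if $z$ is real}.\tag{14}$$

**Step 3: smallness on a small complex ball.** By Eqs. 13 and 14, $\mathbb E[H^21_G]\le C(\mathbb Ef^2+1/n)$. Gaussian hypercontractivity [16] states that $\|H\|_{L^4}\le3^{Q/2}\|H\|_{L^2}$ for polynomials of degree at most $Q$. Hence
$$\mathbb E[H^21_{G^c}]\le3^Q\,\mathbb P(G^c)^{1/2}\,\mathbb EH^2\le\tfrac12\mathbb EH^2,$$
where the last step uses $\log n\le c\sqrt d$ with $c$ small. Thus $\mathbb EH^2\le C(\mathbb Ef^2+1/n)$.

Let $S(x)$ be the supremum of $|H(x+v)|$ over complex $v$ with $\|v\|\le\rho_0$. Since $\rho_0\le\sigma/\sqrt Q$, Lemma 3 gives
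$$\mathbb ES(x)^2\le C(\mathbb Ef^2+1/n).\tag{15}$$

**Step 4: three circles.** Fix $x\in G$ and a real unit vector $e$. The polynomial $s\mapsto H(x+se)$ is bounded by $S(x)$ on $|s|\le\rho_0$ and by $C$ on $|s|\le\rho_1$. By Hadamard's three-circles theorem, it is bounded by $S(x)^{1-\theta}C^\theta$ on
$$|s|\le\rho_0^{1-\theta}\rho_1^\theta=\rho_0d^{\theta/2}.$$
This bound does not depend on $e$. By Jensen's inequality,
$$\mathbb E\Big[1_G\sup_{\|v\|\le R_\theta}H(x+v)^2\Big]\le C\big(\mathbb ES^2\big)^{1-\theta}.$$
Insert Eq. 15, and return from $H$ to $f$ using Eqs. 13 and 14. On $G^c$, use $|f|\le1$. The additional terms total at most $C/n\le C(1/n)^{1-\theta}$, which proves Eq. 12. ∎

### A.5 Thm. 3: Robustness from the Learning Curve

**Lemma 4.** *For admissible $n$:*

- (a) $\mathbb E\|\hat f_n\|^2\le CA_n\log n$;
- (b) $\mathcal L(n)\le CA_n\log^2n/n$;
- (c) $\mathbb E\|\hat f_n\|^2\le C\log n\sum_{m<n}\mathcal L(m)$.

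*Proof.* Draw $n+1$ examples. Let $\mathbf K_m$ be the Gram matrix of the first $m$, and put
$$t=\max_{i\ne l}|u_i\cdot u_l|,\qquad\Lambda=\|\mathbf K_{n+1}^{-1}\|_{\rm op}.$$
Almost surely $t<1$. For $p\ge\log(2n)/(1-t)$ we have $nt^p\le1/2$, so the matrix $((u_i\cdot u_l)^p)_{il}$ dominates $I/2$ by diagonal dominance. For all other $p$ it is positive semidefinite. Summing with the weights $b_p$ and using Eq. 3 gives
$$1\le\Lambda\le C\log n/(1-t).$$
Also $\|\mathbf K_m^{-1}\|_{\rm op}\le\Lambda$ for every $m\le n+1$. On the event $E=\{t\le t_0\}$ we have $\Lambda\le C\log n$, and $\mathbb P(E^c)\le Cn^2e^{-cd}$.

To control $E^c$, note that
$$(1-|u\cdot u'|)^{-1}\le2\|x\|^2/\mathrm{dist}(x,\mathbb Ru')^2.$$
Given $\mu$ and $u'$, the denominator stochastically dominates $\sigma^2\chi^2_{d-1}$. By Cauchy–Schwarz, the ratio has fourth moment at most $C$. Hence $\mathbb E\Lambda^4\le Cn^2\log^4n$, and a second application of Cauchy–Schwarz gives
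$$\mathbb E[\Lambda^21_{E^c}]\le n^{-2}.\tag{16}$$

(a) For $F\in\mathcal H$, the interpolant of the values $F(x_i)$ is an orthogonal projection of $F$. Therefore, for $m\le n+1$,
$$\|\hat f_m\|^2\le2\|F\|^2+2\Lambda\sum_{i\le m}(F(x_i)-y_i)^2.$$
This gives $\mathbb E[\|\hat f_m\|^21_E]\le CA_n\log n$. On $E^c$, use $\|\hat f_m\|^2\le m\Lambda$ and Eq. 16.

(b) Let $\Delta_i$ be the residual at $x_i$ of the interpolant of the other $n$ examples. Block inversion gives
$$\Delta_i=\frac{(\mathbf K_{n+1}^{-1}\mathbf y)_i}{(\mathbf K_{n+1}^{-1})_{ii}}.$$
The denominator is at least $1/K(x_i,x_i)=1$. Thus
$$\sum_i\Delta_i^2\le\|\mathbf K_{n+1}^{-1}\mathbf y\|^2\le\Lambda\|\hat f_{n+1}\|^2\le(n+1)\Lambda^2.$$
The left-hand side has expectation $(n+1)\mathcal L(n)$. Use the estimate from (a) on $E$, and Eq. 16 on $E^c$.

(c) Block inversion also gives
$$\|\hat f_{m+1}\|^2-\|\hat f_m\|^2=(\mathbf K_{m+1}^{-1})_{m+1,m+1}\,\big(y_{m+1}-\hat f_m(x_{m+1})\big)^2.$$
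On $E$, the first factor is at most $C\log n$. Sum over $m<n$ and take expectations. The contribution of $E^c$ is at most $1=\mathcal L(0)$. ∎

Let $B=1+\|\hat f_n\|$. By Thm. 2 and Hölder's inequality,
$$\mathbb EL_{R_\theta}(\hat f_n)\le C\big(\mathcal L(n)+\mathbb EB^2/n\big)^{1-\theta}\big(\mathbb EB^2\big)^\theta.$$
Parts (a) and (b) of Lemma 4 give Eq. 6. Under the learning-curve hypothesis, $M\ge\mathcal L(0)=1$ and $\sum_{m<n}(m+1)^{-a}\le n^{1-a}(1+\log n)$. Part (c) then gives $\mathbb EB^2\le CMn^{1-a}\log^2n$, and Eq. 7 follows. ∎

### A.6 Prop. 1: The Exponent Is Sharp

Here constants may also depend on $a$ and $\ell$. Put $\Delta=d^{a/2}$ and $\epsilon=n^{-a}\log^3n$. Let $(\mu,y)=(\Delta e_1,-1)$ with probability $\epsilon$, and $(\mu,y)=(0,+1)$ otherwise.

The constant function $1$ shows that $A_m\le C+4m\epsilon\le Cm^{1-a}\log^3n$ for $1\le m\le n$. Lemma 4(b) gives the claimed learning curve for $m\ge2$. For smaller $m$, use $\mathcal L(0),\mathcal L(1)\le4$.

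Now let $\nu_1=\Delta/(\Delta^2+\sigma^2d)^{1/2}$ and $F(x)=1-2(e_1\cdot u/\nu_1)^\ell$. Then $\|F\|^2\le C\nu_1^{-2\ell}\le Cn^{1-a}$. By Lemma 1, the mean squared error of $F$ is at most $C\Delta^{-2\ell}=Cn^{-a}$ on the positive class, and at most $C\Delta^{-2}$ on the negative class. Since $\epsilon\Delta^{-2}\le n^{-a}$ for large $d$, we obtain $A_n\le Cn^{1-a}$.

By Lemma 4(b), $\mathcal L(n)\le Cn^{-a}\log^2n=o(\epsilon)$. So $\hat f_n$ is negative on a random negative example with probability $1-o(1)$. Adding $\Delta e_1$ to a positive example produces exactly the distribution of a negative example. Positive examples have mass $1-o(1)$, so $\mathbb E\,\mathrm{Err}_\Delta(\hat f_n)\to1$. ∎

### A.7 Thm. 4: SD Approaches the Full Margin

We construct a polynomial of small norm that matches the labels and is flat to order $J=\lceil6\ell\rceil$ at every prototype.

Let $V$ be the span of the prototypes, let $\Pi$ be the orthogonal projection onto $V$, and put $\nu_j=\tau\pi_j/\sqrt d$. An input with prototype $j$ satisfies $\Pi u=\nu_j+\Pi h$.

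**A norm on Taylor expansions.** For a polynomial or power series on $V$, written as $P(\nu+v)=\sum_p\langle T_p,v^{\otimes p}\rangle$ with symmetric $T_p$, set
$$|P|_{\nu,s}=\sum_p\|T_p\|s^p.$$
This norm is submultiplicative and does not increase under truncation. The binomial formula gives $|P|_{\nu',s}\le|P|_{\nu,s+\|\nu-\nu'\|}$. Hence, if $\deg P\le J$, $s\le1$ and $\|\nu\|,\|\nu'\|\le1$,
$$|P|_{\nu',1}\le|P|_{\nu,3}\le(3/s)^J|P|_{\nu,s}.\tag{17}$$

**Localization.** Put
$$s=\delta^2/24,\qquad q=\big\lceil s^{-1}\log\big(2k(3/s)^J\big)\big\rceil,\qquad\chi_j(v)=1+\tfrac12\nu_j\cdot(v-\nu_j).$$
Then $\chi_j(\nu_j)=1$ and $|\chi_j^{-q}|_{\nu_j,s}\le(1-s)^{-q}$. The prototypes have equal norms, so for $l\ne j$,
$$\chi_j(\nu_l)=1-\tfrac14\|\nu_j-\nu_l\|^2\in[0,1-3s],\qquad|\chi_j|_{\nu_l,s}\le1-2s\le(1-s)^2.$$

Let $[\cdot]_j$ denote the Taylor polynomial of degree $J$ at $\nu_j$. For a polynomial $\varphi$ of degree at most $J$, define
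$$E_j\varphi=\chi_j^q\,[\varphi\chi_j^{-q}]_j.$$
Then $[E_j\varphi]_j=\varphi$. For $l\ne j$, Eq. 17 gives
$$\big|[E_j\varphi]_l\big|_{\nu_l,s}\le(1-s)^q(3/s)^J|\varphi|_{\nu_j,s}\le\frac1{2k}|\varphi|_{\nu_j,s}.$$

**Exact interpolation.** Equip tuples $(\varphi_j)_j$ with the norm $\max_j|\varphi_j|_{\nu_j,s}$. The linear map
$$(\varphi_j)_j\mapsto\Big(\Big[\sum_jE_j\varphi_j\Big]_l\Big)_l$$
is within $1/2$ of the identity, so its inverse has norm at most $2$. There is therefore a polynomial $P=\sum_jE_j\varphi_j$ with $[P]_l=y^{(l)}$ for every $l$, and with $|\varphi_j|_{\nu_j,s}\le2$.

The degree of $P$ is at most $D=q+J\le C(\log k+\ell)\le C\sqrt d$. For $\nu\in V$ with $\|\nu\|\le1$, we have $|\chi_j|_{\nu,1}\le3$. Therefore
$$|P|_{\nu,1}\le\Gamma:=2k\,3^q(3/s)^J(1-s)^{-q}\le(ke^\ell)^C.$$

**Norm and error.** Let $F(x)=P(\Pi u)$. Expanding at $0$ and using Eq. 3 gives $\|F\|\le C(D+1)\Gamma$. Expanding at $\nu_j$ gives
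$$F(x)-y=\sum_{J<p\le D}\langle T_p,h^{\otimes p}\rangle,\qquad\sum_p\|T_p\|\le\Gamma.$$
Conditionally on $\mu$, Lemmas 1 and 2 give, for $J<p\le D$,
$$\big(\mathbb E\langle T_p,h^{\otimes p}\rangle^2\big)^{1/2}\le\|T_p\|\big(\mathbb E(h\cdot h')^{2p}\big)^{1/4}\le\|T_p\|(Cp/d)^{p/4}\le\|T_p\|d^{-J/12}\le\frac{\|T_p\|}{\sqrt n}.$$
Here we used $CD/d\le d^{-1/3}$, which holds for large $d$. Thus $nL(F)\le\Gamma^2$, and $A_n\le(ke^\ell)^C$.

**The radius.** Put $Z=C\varepsilon^{-1}(ke^\ell)^C\log^2n$. Since $e^\ell=n^{1/\log d}$, the hypothesis $n\ge(k/\varepsilon)^C$, with a sufficiently large constant, ensures $1\le Z\le n$. Choose $\theta$ with $n^{1-\theta}=Z$. Then Eq. 6 bounds the expected adversarial logit error by $\varepsilon$, at radius
$$R_\theta=\frac{c\sqrt d\,Z^{-1/(2\ell)}}{\log n}\ge\frac{c\sqrt d}{\log^2n}\Big(\frac\varepsilon k\Big)^{C/\ell}.\qquad∎$$

### A.8 Prop. 2: The Rate $1/\ell$ Is Sharp

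Here constants may also depend on $\ell$. Put $\beta=k^{-1/(12\ell)}$, which tends to $0$. For $s\in\{\pm1\}$ and $j\le k$, define
$$\mu_j^s=\sqrt d\,\big(s\beta e_d+\sqrt{1-\beta^2}\,e_j\big).$$
Take balanced labels, uniform cluster weights, and prototypes $\pi_j=\mu_j^{y^{(j)}}$. These are at least $\sqrt d$ apart for large $d$.

**The SD predictor has small norm.** Let
$$P(t)=\int_0^t(1-z^2)^{\ell-1}dz\Big/\int_0^1(1-z^2)^{\ell-1}dz.$$
It has degree $2\ell-1$, and $P\mp1$ vanishes to order $\ell$ at $\pm1$. For $F(x)=P(e_d\cdot u/(\tau\beta))$, we have $\|F\|^2\le C\beta^{-4\ell}$. Lemma 1 gives $L(F)\le C(\beta^2d)^{-\ell}$. Hence $A_n\le Ck^{1/3}$. By Lemma 4 and $\log^7d\le k<d$,
$$\mathcal L(n)\to0,\qquad\mathbb E\|\hat f_n\|^2/\sqrt k\to0.\tag{18}$$

**Functions of small norm follow the shortcut.** Let $Q_s$ be the uniform mixture of $\mathcal N(\mu_j^s,\sigma^2I)$ over all $j\le k$. Two independent draws have the same index with probability $1/k$, and otherwise $\nu\cdot\nu'=\tau^2\beta^2$. The function $\kappa$ is bounded by $1$ and is Lipschitz on $[-3/4,3/4]$. Lemma 1 therefore gives
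$$\mathbb E\big(K(x,x')-\kappa(\tau^2\beta^2)\big)^2\le4/k+C/d\le C/k.$$
Centering a kernel in both arguments is an orthogonal projection in $L^2(Q_s\otimes Q_s)$ that annihilates constants. Applying Lemma 2 to the centered feature map thus yields
$$\mathrm{Var}_{Q_s}(f)\le v:=C\|f\|^2/\sqrt k.$$

Half of $Q_s$ is the distribution of class $s$. On this half, $f$ is within $\sqrt{2L(f)}$ of $s$ in $L^2$. The other half is the distribution of class $-s$, translated by $2s\beta\sqrt d\,e_d$. On each half, $f$ is within $\sqrt{2v}$ of its $Q_s$-mean. So on the translated half, $f$ is within $2\sqrt{2v}+\sqrt{2L(f)}$ of the wrong label $s$.

For $f=\hat f_n$, this distance tends to zero in mean square by Eq. 18. The translation has norm $2\beta\sqrt d$, and the argument applies to both values of $s$. ∎

### A.9 Prop. 3: Polynomial Width Suffices

The tangent kernel of Eq. 9 is
$$\tilde K(x,x')=\frac1W\sum_j\Big[\mathrm{ReLU}(w_j\cdot\bar u)\,\mathrm{ReLU}(w_j\cdot\bar u')+a_j^2\,\mathrm{ReLU}'(w_j\cdot\bar u)\,\mathrm{ReLU}'(w_j\cdot\bar u')\,\bar u\cdot\bar u'\Big].$$

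**Uniform control of the kernel.** With probability at least $1-C/W$ over the initialization, $\max_j\|w_j(0)\|\le C\sqrt{d\log W}$ and the following holds. Whenever every neuron is within distance $\epsilon\le1$ of its initial value,
$$\sup_{x,x'}|\tilde K(x,x')-K(x,x')|\le C\sqrt{d\log W}\,\big(\epsilon+W^{-1/2}\big).\tag{19}$$

For the first summand, apply Bernstein's inequality at initialization on a $1/W$-net of pairs $(\bar u,\bar u')$. The net has log-cardinality $O(d\log W)$. The bound on $\max_j\|w_j(0)\|$ controls both the error between net points and the effect of moving the neurons.

For the second summand, apply the VC inequality to intersections of two halfspaces, a class of VC dimension $O(d)$ that includes slabs. A gate can change only if $w_j(0)$ lies in the slab $|w\cdot\bar u|\le\epsilon$, which has Gaussian measure at most $\epsilon$. Also $|a_j^2-1|\le3\epsilon$. This proves Eq. 19.

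**The trajectory is short.** Work also on the event $E$ of App. A.5, where $\|\mathbf K^{-1}\|_{\rm op}\le\Lambda\le C\log n$. The total failure probability is at most $1/n$. Put
$$I=3n\Lambda/\sqrt\lambda,\qquad\eta=1/(10n\Lambda I).$$
For almost every time, $N$ satisfies Eq. 4 with $\tilde K$ in place of $K$. Let $\mathcal E$ be the training loss minus $n\psi(z_\lambda)$. Since $N=0$ at initialization, $\mathcal E(0)\le n$.

As long as $\sup|\tilde K-K|\le\eta$, the Gram matrix of $\tilde K$ has smallest eigenvalue at least $1/(2\Lambda)$. Together with the strong convexity of $\psi$, this gives
$$-\dot{\mathcal E}\ge\frac{\|\alpha\|^2}{2\Lambda},\qquad\|\alpha\|^2\ge2\lambda\mathcal E.$$
Thus $-\frac d{dt}\sqrt{\mathcal E}\ge\sqrt{2\lambda}\,\|\alpha\|/(4\Lambda)$, and so $\int\|\alpha\|_1\,dt\le I$.

While all neurons are within distance $1$ of initialization, each has speed at most $C\sqrt{d\log W/W}\,\|\alpha\|_1$. Each therefore moves by at most $CI\sqrt{d\log W/W}$. For $W\ge(nd/\lambda)^C$, this distance is below $1/2$ and makes the right-hand side of Eq. 19 smaller than $\eta/2$. By continuity of the trajectory, these bounds hold for all time. The parameters converge, and $N_\infty(x_i)=z_\lambda y_i$ for every $i$.

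**Comparison with the SD predictor.** Integrating the flow shows that $N_\infty$ is a linear combination of the functions $K(\cdot,x_i)$ plus a remainder $\varrho$, with $\sup|\varrho|\le\eta I$. Matching the training values gives
$$N_\infty-z_\lambda\hat f_n=\varrho-\sum_{i,l}K(\cdot,x_i)\,(\mathbf K^{-1})_{il}\,\varrho(x_l).$$
The right-hand side is uniformly bounded by $\eta I(1+n\Lambda)\le1/5$.

For $\lambda\le1$ we have $\psi'(2/5)<0$, so $z_\lambda\ge2/5$. Therefore, at any input, $yN_\infty\le0$ implies $y\hat f_n\le1/2$, and hence $(\hat f_n-y)^2\ge1/4$. This gives $\mathrm{Err}_R(N_\infty)\le4L_R(\hat f_n)$. ∎
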